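# An approximation algorithm for interval data minmax regret combinatorial optimization problems with sampled scenarios

Claude

*Autonomous unpublished manuscript*

## Abstract

We study combinatorial optimization problems with $n$ interval costs when $T$ scenarios, drawn independently from an unknown joint distribution on the intervals, have been observed. The aim is a decision rule whose expected regret, for the worst distribution, is as small as possible. For $T=0$ the midpoint algorithm has a performance ratio of 2. We show that if the underlying classical problem is polynomially solvable, then a deterministic polynomial time rule has ratio $O((\log\log n)^3)$ for all $T$. Its ratio is also $O(\log^3 T)$ for all $n$. The comparison is with the best randomized rule for the same instance and the same $T$. In contrast, a rule that solves one representative scenario, chosen without knowledge of the feasible set, has worst case ratio $\Omega((\log n)^{1/3})$.

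*Keywords:* Robust optimization; Maximal regret; Data-driven optimization; Approximation algorithms

## 1. Introduction

The minmax regret versions of basic network problems with interval costs are NP-hard [2], and some are hard to approximate [17]. Kasperski and Zieliński [9] gave one algorithm for all of them: a solution that is optimal for the midpoints of the intervals has at most twice the optimal maximal regret. The same bound holds in comparison with randomized solutions [12].

That model assumes that nothing but the intervals is known. Often some past scenarios have been recorded too, and the regret criterion then applies to rules that turn a sample into a solution [11]. Exactly optimal rules are known for special problems, such as a choice between two treatments [15] and the newsvendor problem [3]. For general problems, there are error bounds for solving the sample average [10] and asymptotic optimality results [14]. These do not bound the ratio to the best rule for a given instance and sample size. Indeed, the ratio of the sample average is unbounded already for two elements.

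The closest instance-wise guarantees that we know come from online learning. Gatmiry, Schneider and Jegelka [7] attain the optimal regret rate up to a constant, with exponential preprocessing, when the decision and cost sets are symmetric about the origin. Fan et al. [6] show that the Hedge algorithm is optimal up to $O(\sqrt{\log n})$ when the admissible costs are all those giving every solution a value in $[-1,1]$. Neither setting covers general intervals.

In this paper we extend the reduction of [9] to every sample size, with a ratio of $O((\log\log n)^3)$. As in [9], we assume only a polynomial algorithm for the classical problem. The result therefore covers shortest paths, spanning trees, assignments and cuts. To our knowledge, no general performance ratio was known for this problem. We also show that a single representative scenario cannot give such a ratio.

## 2. Problem formulation

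Let $E$ be a set of $n$ elements and let $\Phi\subseteq 2^E$ be a nonempty set of feasible solutions. The cost of $e$ lies in $[\underline c_e,\bar c_e]$, and $\Gamma$ is the product of these intervals. For a scenario $S\in\Gamma$, write $F(X,S)=\sum_{e\in X}c_e^S$ and $F^*(S)=\min_{X\in\Phi}F(X,S)$. A polynomial algorithm $\mathtt{AOpt}$ is assumed to return an optimal solution for any rational $S\in\Gamma$.

A *rule* $\mathcal A$ is a possibly randomized map from $\Gamma^T$ to $\Phi$. Its maximal regret is

$$Z_T(\mathcal A)=\sup_P\ \mathbb E\bigl[F(\mathcal A(S_1,\dots,S_T),S_P)-F^*(S_P)\bigr].$$

Here $P$ ranges over all distributions on $\Gamma$, $S_P$ is the mean of $P$, and $S_1,\dots,S_T$ are independent draws from $P$. The costs within one scenario may be dependent. We study the problem

$$\text{SROB:}\qquad R=\inf_{\mathcal A}Z_T(\mathcal A).$$

The rules in the infimum may depend on $\Phi$, $\Gamma$ and $T$, and need not be efficient. For $T=0$ this is the problem of [12]. From now on $T\ge1$.

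For example, suppose that we choose between an element of cost $\gamma\in(0,1/2)$ and an element with cost in $[0,1]$. Always taking the first gives $R\le\gamma$. If the second cost is a fair bit, solving the sample average has regret at least $2^{-T}(1/2-\gamma)$. Its ratio is thus unbounded as $\gamma\to0$.

We use coordinates centered at a midpoint solution $M$. Let $\delta_e=\bar c_e-\underline c_e$, $\delta(B)=\sum_{e\in B}\delta_e$, $U=\{e:\delta_e>0\}$ and $Q=[0,1]^U$. We identify $q\in Q$ with the scenario in which $e$ costs $\underline c_e+\delta_eq_e$ if $e\notin M$, and $\bar c_e-\delta_eq_e$ if $e\in M$. Put $\hat X=(X\triangle M)\cap U$. The advantage of $X$ over $M$ is

$$v(X,q)=F(M,q)-F(X,q)=v(X,0)-\sum_{e\in\hat X}\delta_eq_e .$$

We extend the last formula to $q\in\mathbb R^U$ and define $g(q)=\max_{X\in\Phi}v(X,q)$. This function is convex, nonnegative and nonincreasing. The regret of $X$ under $q$ is $g(q)-v(X,q)$. Moreover, $g(\tfrac12\mathbf 1)=0$, and $g(0)$ is the maximal regret $Z(M)$ of $M$.

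A *lottery* $\pi$ is a distribution on $\Phi$. We write $v(\pi,q)$ for its expected advantage and $\pi_e=\Pr[e\in\hat X]$. The indicator vector of $B$ is $\mathbf 1_B$, and $x_+$ is the coordinatewise positive part of $x$. The letter $C$ denotes absolute constants, which may differ between occurrences. The standard probabilistic inequalities used below can be found in [4].

The following is the usual Bayesian lower bound.

**Proposition 1.** *Let $P$ be a random distribution on $Q$, with mean $q$. Let $\bar q$ be the conditional expectation of $q$ given some information that includes $T$ independent draws from $P$. Then $\mathbb E\,g(q)\le\mathbb E\,g(\bar q)+R$.*

**Proof.** The output $X$ of any rule satisfies $\mathbb E\,v(X,q)=\mathbb E\,v(X,\bar q)\le\mathbb E\,g(\bar q)$. Its expected regret, averaged over $P$, is therefore at least $\mathbb E\,g(q)-\mathbb E\,g(\bar q)$. □

## 3. Lower bounds for problem SROB

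Our algorithm never computes $R$. Instead, each of its losses will be charged to one of the lower bounds in this section. The first is Le Cam's two-point argument (see [16]).

**Proposition 2.** *Let $b$ and $b+\frac14\mathbf 1_B$ belong to $Q$, and put $\psi(p)=g(b+\frac p4\mathbf 1_B)$. Suppose that the laws of $T$ Bernoulli trials with parameters $p_0$ and $p_1$ have total variation distance at most $1/2$. Then*

$$\psi(p_0)+\psi(p_1)-2\psi\bigl(\tfrac{p_0+p_1}2\bigr)\le4R .$$

**Proof.** Let $P_i$ give $b+\frac14\mathbf 1_B$ with probability $p_i$, and $b$ otherwise. The regrets of any solution under the two means are nonnegative, and their sum is at least the left-hand side. The two samples can be coupled to coincide with probability at least $1/2$. So the two expected regrets of any rule add up to at least half of the left-hand side. □

Ties between optimal solutions are a known source of regret [1]. We show that in a combinatorial problem, even a gradual change of the optimum forces a large tie nearby.

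**Proposition 3.** *Let $A\subseteq U$ and $d>0$. Let $Y$ and $Y'$ be optimal at $b-d\mathbf 1_A$ and $b+d\mathbf 1_A$, respectively, and put $\Delta=\delta(\hat Y\cap A)-\delta(\hat Y'\cap A)$. There are a point $q'$ with $|q'-b|\le4d\mathbf 1_A$ and solutions $X,X'$, both optimal at $q'$, such that $\delta(A\cap(\hat X\setminus\hat X'))\ge\Delta/8$.*

**Proof.** Choose a lottery $\pi$ maximizing

$$v(\pi,b)+4d\sum_{e\in A}\delta_e\pi_e(1-\pi_e).$$

By the first-order condition, all solutions in its support are optimal at the point $q'$ given by $q'_e=b_e-4d(1-2\pi_e)$ on $A$ and $q'_e=b_e$ elsewhere.

For the even lottery on $Y$ and $Y'$, the first term is at least $g(b)-d\Delta/2$ by convexity of $g$, and the second is at least $d\Delta$. As $v(\pi,b)\le g(b)$, we get $\sum_{e\in A}\delta_e\pi_e(1-\pi_e)\ge\Delta/8$. This sum is the expectation of $\delta(A\cap(\hat X\setminus\hat X'))$ for independent $X,X'$ drawn from $\pi$. □

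**Proposition 4.** *We have $Z(M)\le CR\sqrt T$. Moreover, for all $q\in Q$ and $\lambda\ge0$,*

$$g(q)-g(q+\lambda\mathbf 1)\le CR\bigl(1+\sqrt{T\lambda}\bigr).\tag{1}$$

**Proof.** Fix $q\in Q$, $A\subseteq U$ and $s_0\in(0,1/2]$ such that $q_e+5s_0/4\le3/4$ on $A$. Let $\varphi(s)=g(q+s\mathbf 1_A)$, and let $D(s)$ be minus its right derivative. Then $D$ is nonincreasing, and $D(s)=\delta(\hat Y\cap A)$ for some $Y$ optimal at $q+s\mathbf 1_A$. We first show that

$$D(7s/8)-D(9s/8)\le CR\sqrt{T/s}\qquad\text{for }\tfrac1{18T}\le s\le s_0.\tag{2}$$

Apply Proposition 3 with $b=q+s\mathbf 1_A$ and $d=s/8$, and let $B=A\cap(\hat X\setminus\hat X')$. On $A$ we have $q_e+s/2\le q'_e\le q_e+3s/2$. Hence $q'-\frac s4\mathbf 1_B$ is an admissible base point in Proposition 2.

Take $p_0=s-\epsilon$ and $p_1=s+\epsilon$, where $\epsilon=\frac1{10}\sqrt{s/T}\le s/2$. The relative entropy of one trial is at most $(2\epsilon)^2/(p_0(1-p_0))\le0.16/T$. By Pinsker's inequality, the total variation condition holds. Using $X$ and $X'$, respectively, we obtain

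$$\psi(p_0)\ge g(q')+\epsilon\,\delta(B)/4,\qquad\psi(p_1)\ge g(q')=\psi(s).$$

Thus $\delta(B)\le16R/\epsilon$, which proves (2).

Put $\sigma=9s_0/8$ and $\tau=1/(16T)$. Adding (2) along the sequence $s_0(7/9)^j$ gives

$$D(s)\le D(\sigma)+CR\sqrt{T/s}\qquad\text{for all }s\ge\tau.$$

Proposition 2, with base point $q$, $B=A$, $p_0=0$ and $p_1=1/(2T)$, yields

$$\varphi(0)-\varphi(\tau)\le4R+\varphi(\tau)-\varphi(2\tau)\le4R+\tau D(\tau).$$

Integrating $D$ over $[\tau,\lambda]$, we conclude that

$$\varphi(0)-\varphi(\lambda)\le CR\bigl(1+\sqrt{T\lambda}\bigr)+\lambda D(\sigma)\qquad\text{for }\lambda\ge\tau.\tag{3}$$

First take $q=0$, $A=U$ and $s_0=1/2$. Since $M$ is a midpoint solution, $\varphi$ vanishes on $[1/2,\infty)$, so $D(\sigma)=0$. Now (3) with $\lambda=1/2$ gives $Z(M)\le CR\sqrt T$.

Since $g$ is monotone and $0\le g\le Z(M)$ on nonnegative vectors, it suffices to prove (1) for $\tau\le\lambda\le1$. Take $A=\{e:q_e\le1/2\}$ and $s_0=1/5$. Then $D(\sigma)\le Z(M)/\sigma\le5Z(M)$. A solution $Y$ optimal at $q+\lambda\mathbf 1_A$ has nonnegative advantage, so $\delta(\hat Y\setminus A)\le2v(Y,0)\le2Z(M)$. Therefore $g(q+\lambda\mathbf 1)\ge\varphi(\lambda)-2\lambda Z(M)$. Together with (3) and $\lambda Z(M)\le CR\sqrt{T\lambda}$, this proves (1). □

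If $X$ is optimal at $q\in[1/T,1]^U$, then (1) gives

$$\delta(\hat X)/T\le g(q-\mathbf 1/T)-g(q)\le C_1R$$

for a fixed absolute constant $C_1$. For the analysis only, define

$$\Phi_0=\{X\in\Phi:\delta(\hat X)\le C_1TR\},\qquad U_0=\{e\in U:\delta_e\le C_1TR\},\qquad G(x)=\max_{X\in\Phi_0}v(X,x).$$

The function $G$ is convex and nonincreasing on $\mathbb R^U$, and $G=g$ on $[1/T,1]^U$. Raising small coordinates to $1/T$ and using (1), we see that

$$g-C_1R\le G\le g\quad\text{on }Q.\tag{4}$$

Consequently, Proposition 1 holds for $G$ with $CR$ in place of $R$, and

$$G(x)-G(x')\le CR\bigl(1+\sqrt{T\lambda}\bigr)\quad\text{if }x,x'\in Q\text{ and }x'\le x+\lambda\mathbf 1.\tag{5}$$

The next bound says that one cheap solution cannot be identified among many that merely look cheap.

**Proposition 5.** *Let $b,b+d\in Q$, where $d\ge0$, and let $0<p\le1/2$. Let $\pi$ be a lottery on $\Phi_0$ with $\pi_e\le\exp(-4Tp)$ whenever $d_e>0$. Then $v(\pi,b)\le G(b+pd)+CR$.*

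**Proof.** Draw $N=\lceil\exp(3Tp)\rceil$ solutions $X_1,\dots,X_N$ independently from $\pi$. Let $B_j$ consist of the elements with $d_e>0$ that belong to $\hat X_j$ and to no other $\hat X_l$. Choose an index $i$ uniformly.

A scenario is generated from independent bits $\beta_1,\dots,\beta_N$, where $\beta_i=0$ and every other bit has mean $p$. It equals $b+\beta_jd$ on each $B_j$ and $b+pd$ elsewhere. Its mean $q$ is $b$ on $B_i$ and $b+pd$ elsewhere.

Given $X_i$, an element of $\hat X_i$ with $d_e>0$ lies outside $B_i$ with probability at most $(N-1)\exp(-4Tp)\le\exp(-Tp)$. Hence

$$\mathbb E\,G(q)\ge\mathbb E\,v(X_i,q)\ge v(\pi,b)-p\exp(-Tp)\,C_1TR\ge v(\pi,b)-C_1R .$$

Reveal $X_1,\dots,X_N$ and all bits of $T$ scenarios. Conditionally, $i$ is uniform on the set $I$ of indices whose bits were always zero. So $\bar q\ge b+(1-1/|I|)pd$, and convexity gives

$$G(\bar q)\le G(b+pd)+\frac{G(b)-G(b+pd)}{|I|}.$$

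The variable $|I|-1$ is binomial with parameters $N-1$ and $(1-p)^T\ge\exp(-2Tp)$. Thus $\mathbb E[1/|I|]\le1/(N(1-p)^T)\le\exp(-Tp)$. By (5), $\mathbb E\,G(\bar q)\le G(b+pd)+CR$. Proposition 1 completes the proof. □

The last bound controls sampling noise without any dependence on $n$. Its random distribution is Rubin's Bayesian bootstrap [13].

Let $h=40T$ and $m\le T$, and fix points $z_1,z'_1,\dots,z_m,z'_m\in Q$. Call a coordinate $e$ *free* at $x\in Q$ if

$$\sum_i(z_{ie}+z'_{ie})\le hx_e\qquad\text{and}\qquad\sum_i(2-z_{ie}-z'_{ie})\le h(1-x_e).\tag{6}$$

A *move* from $x$ draws independent uniform signs $\varepsilon_1,\dots,\varepsilon_m$ and adds $\frac1{2h}\sum_i\varepsilon_i(z_{ie}-z'_{ie})$ to each free coordinate. The other coordinates are unchanged.

**Proposition 6.** *Let $T\ge16$. If $x'$ results from a move from $x\in Q$, then $x'\in Q$ and $\mathbb E\,g(x')\le g(x)+3R$.*

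**Proof.** We construct $y_1,\dots,y_h\in Q$ with average $x$. On a free coordinate, put $y_i=z_i$ and $y_{m+i}=z'_i$ for $i\le m$. Give the remaining points the common value that makes the average $x_e$; it lies in $[0,1]$ by (6). On any other coordinate, all points have the value $x_e$.

Let $W_1,\dots,W_h$ be independent exponential variables with mean 1. Let $P$ give $y_i$ the probability $p_i=W_i/\sum_lW_l$, so that $p$ is uniform on the simplex. After $t$ draws, the vector $(N_i)$ of index counts is uniform among nonnegative integer vectors with sum $t$. The conditional mean of $p_i$ is

$$\frac{1+N_i}{h+t}=\frac1h+\frac{N_i-t/h}{h+t}.\tag{7}$$

Define

$$H(t)=\mathbb E\,g\Bigl(\sum_i\frac{1+N_i}{h+t}\,y_i\Bigr)-g(x),\qquad H=\mathbb E\,g\Bigl(\sum_ip_iy_i\Bigr)-g(x).$$

By Jensen's inequality, $H(t)$ is nonnegative and nondecreasing. By Proposition 1, $H\le H(T)+R$. We claim that $H\ge\frac32H(T)$, which then gives $H\le3R$.

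Write $W_i=3N'_i+V_i$ with $N'_i=\lfloor W_i/3\rfloor$. The $N'_i$ are independent geometric variables. The $V_i$ are independent, identically distributed, independent of $N'$, and have mean at most 1. Given $t=\sum_iN'_i$, the vector $N'$ has the same law as the counts after $t$ draws. By symmetry and Jensen's inequality,

$$\mathbb E[p_i\mid N']=\frac1h+\kappa_t\Bigl(N'_i-\frac th\Bigr),\qquad\kappa_t=\mathbb E_V\frac3{3t+\sum_lV_l}\ge\frac3{3t+h}.$$

For $t\le h/3$, the coefficient $\kappa_t$ is at least twice the coefficient in (7). By convexity, the expectation of $g(\sum_ip_iy_i)-g(x)$ given such a $t$ is at least $2H(t)$. For every other $t$ it is nonnegative, because $\mathbb E[p_i\mid t]=1/h$.

The variable $t$ has mean between $2T$ and $3T$, and variance less than $3T$. By Chebyshev's inequality, $T\le t\le4T\le h/3$ with probability at least $3/4$. This proves the claim.

Finally, let $\varepsilon_i$ be the sign of $p_i-p_{m+i}$ for $i\le m$. These signs are independent and uniform. They are also independent of the unordered pairs $\{p_i,p_{m+i}\}$ and of the other weights. As $\mathbb E|p_1-p_2|=1/h$, we obtain

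$$\mathbb E\Bigl[\sum_ip_iy_i\Bigm|\varepsilon\Bigr]=x+\frac1{2h}\sum_{i\le m}\varepsilon_i(y_i-y_{m+i})=x'.$$

Thus $x'\in Q$ and $\mathbb E\,g(x')\le g(x)+H$. □

## 4. An approximation algorithm for problem SROB

For $T<16$, returning $M$ gives a constant ratio by Proposition 4. Assume that $T\ge16$ and set

$$L=\min\{T,\,16\ln(3n)\},\qquad J=\lceil\log_2L\rceil+1,\qquad m=\lfloor T/J\rfloor .$$

Note that $2\le T/m\le2J$.

We begin with a screening procedure. It sets aside elements of bounded total width, so that discounting all the other elements hardly changes the optimum.

**Proposition 7.** *Let $q\in Q$, $A\subseteq U$, $0<\lambda\le1$, and let $k\ge8$ be an integer. There is a set $B=\mathtt{Screen}(q,A,\lambda,k)\subseteq A$ such that*

$$\delta(B)\le CkTR\exp(17T\lambda/k),\qquad G\bigl((q-\lambda\mathbf 1_{A\setminus B})_+\bigr)\le G(q)+CkR.\tag{8}$$

*If $q-\lambda\mathbf 1_A\ge\mathbf 1/T$, then $B$ can be computed in time polynomial in $k$, $T$ and the size of the data.*

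**Proof.** Put $\eta=\lambda/k$, $p=4\eta\le1/2$ and $\epsilon=2^{-\lceil6Tp\rceil}$. Then $\epsilon\le\exp(-4Tp)$ and $1/\epsilon\le2\exp(17T\eta)$.

Start with $B=\emptyset$ and perform $k$ steps, updating $q$ and $A$ along the way. Each step is a low pass followed by a high pass.

- The low pass treats the $e\in A$ with $q_e\le3/4$, using the caps $\rho_e=\min\{q_e,\eta\}$.
- The high pass treats the $e\in A$ with $q_e>3/4$, using the caps $\rho_e=1/4$.

Untreated elements have cap 0. A pass finds a minimizer $y$ of

$$G(q-y)-\epsilon\sum_e\delta_ey_e\qquad\text{subject to }0\le y\le\rho.\tag{9}$$

It moves the elements with $y_e<\rho_e$ from $A$ to $B$. For every other treated element, it replaces $q_e$ by $(q_e-\eta)_+$.

The optimality conditions for (9) provide a lottery $\pi$ on $\Phi_0$ with $v(\pi,q-y)=G(q-y)$, such that $\pi_e\le\epsilon$ if $y_e>0$, and $\pi_e\ge\epsilon$ if $y_e<\rho_e$. So a pass adds at most $\sum_e\delta_e\pi_e/\epsilon\le C_1TR/\epsilon$ to $\delta(B)$. This proves the first part of (8).

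In a low pass, Proposition 5 with $b=q-y$ and $d=y/p\le\frac14\mathbf 1$ gives $G(q-y)\le G(q)+CR$. The updated point is at least $q-y$.

In a high pass, Proposition 5 with $b=q-(1+p)y$ and $d=y$ gives $p\sum_e\delta_e\pi_ey_e\le CR$. Also $G(q-y)-G(q)\le\sum_e\delta_e\pi_ey_e$. By convexity, $G(q-py)\le G(q)+CR$. The updated point is at least $q-py$.

Thus each pass increases $G$ by at most $CR$. In terms of the original $q$ and $A$, the final point is at most $(q-\lambda\mathbf 1_{A\setminus B})_+$. The second part of (8) follows by monotonicity.

Under the additional assumption, all points $q-y$ in (9) lie in $[1/T,1]^U$, where $G=g$. Then (9) is a linear program with an extra variable $t$ and the constraints $t\ge v(X,q-y)$, $X\in\Phi$. One call of $\mathtt{AOpt}$ separates these constraints. A linear program whose constraints have polynomial encoding length and can be separated in polynomial time is solvable in polynomial time [8]. □

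We next bound the amount by which a sample overestimates the best advantage, even when its error is doubled.

**Proposition 8.** *Let $\hat b$ be the average of $m$ independent draws from a distribution on $Q$ with mean $b$, and let $\alpha\in\{1,2\}$. Then*

$$\mathbb E\,G\bigl((b+\alpha(\hat b-b))_+\bigr)\le G(b)+CJ^2R.\tag{10}$$

**Proof.** *Step 1.* We show that there is an absolute constant $c\in(0,1]$ such that, for every positive vector $w$, the left-hand side of (10) is at most

$$G\bigl((b-2w)_+\bigr)+CJ^2R+\frac Cm\sum_{e\in U_0:\ w_e\le1/2}\delta_e\exp(-cmw_e).\tag{11}$$

Call $e$ active if $b_e\ge2w_e$; this forces $w_e\le1/2$. Let $x^0_e=b_e-w_e$ for active $e$, and $x^0_e=0$ otherwise. Then $x^0\ge(b-2w)_+$.

Let $z_1,\dots,z_m$ be the draws and $z'_1,\dots,z'_m$ an independent copy, with all inactive coordinates replaced by 0. Put $d_i=z_i-z'_i$. By monotonicity, Jensen's inequality and the symmetry of the $d_i$, the left-hand side of (10) is at most

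$$\mathbb E\,G\Bigl(x^0+\frac\alpha m\sum_i\varepsilon_id_i\Bigr),\tag{12}$$

where the $\varepsilon_i$ are independent uniform signs.

Let $K=O(J^2)$ be the least odd integer not smaller than $48h^2/m^2$. With fresh signs at each step, define

$$x^t=x^{t-1}+\frac1{2h}\sum_i\varepsilon_i^td_i,\qquad t=1,\dots,K.$$

The expected absolute value of a sum of $K$ signs is at least $\sqrt{K/3}\ge4h/m$. Condition on the $d_i$ and on the signs of the sums $\sum_t\varepsilon_i^t$. Jensen's inequality shows that $\mathbb E\,G(x^K)$ is at least the expression (12) with $\alpha/m$ replaced by a coefficient not smaller than $2/m$. That expression is convex and even in the coefficient. Hence (12) is at most $\mathbb E\,G(x^K)$.

Let $\tilde x$ result from $K$ moves from $x^0$, made with the same signs. By Proposition 6 and (4),

$$\mathbb E\,G(x^K)\le G(x^0)+(3K+C_1)R+\sum_{e\in U_0}\delta_e\,\mathbb E|x^K_e-\tilde x_e|.\tag{13}$$

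Inactive coordinates contribute nothing to the sum. Fix an active $e$, and let $\rho=\min\{x^0_e,1-x^0_e\}\ge w_e$. We have $b_e\le2x^0_e$ and $1-b_e\le1-x^0_e$. By Chernoff's bound, except with probability $2\exp(-m\rho)$, the two sums in (6) are at most $20mx^0_e$ and $20m(1-x^0_e)$, respectively.

On that event $\sum_id_{ie}^2\le20m\rho$, and $e$ is free as long as its value is within $\rho/2$ of $x^0_e$. The squared coefficients of all signs in $x^K_e$ then add up to at most $20Km\rho/(4h^2)\le C\rho/m$. By the maximal form of Hoeffding's inequality, the walk leaves this range with probability at most $2\exp(-m\rho/C)$. So

$$\Pr[x^K_e\ne\tilde x_e]\le4\exp(-m\rho/C).$$

The difference $x^K_e-\tilde x_e$ is the sum of the increments that follow a stopping time. Therefore

$$\mathbb E(x^K_e-\tilde x_e)^2\le\frac K{4h^2}\cdot2m\,b_e(1-b_e)\le\frac{C\rho}m .$$

The Cauchy–Schwarz inequality now gives

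$$\mathbb E|x^K_e-\tilde x_e|\le\frac Cm\sqrt{m\rho}\,\exp(-m\rho/C)\le\frac Cm\exp(-cmw_e).$$

With (13), this proves (11).

*Step 2.* We choose $w$. Initially $w=\mathbf 1/m$ and $A=U$. By (5), $G((b-2w)_+)\le G(b)+CJR$.

At stage $j=0,1,\dots$, all elements of $A$ have $w_e=2^j/m$. Stop if $2^j/m>1/2$ or $c2^j\ge\ln n$. Otherwise let

$$B_j=\mathtt{Screen}\bigl((b-2w)_+,\,A,\,2^{j+1}/m,\,\lceil136J/c\rceil\bigr),$$

remove $B_j$ from $A$, and double $w$ on the rest of $A$.

There are $O(J)$ stages. By (8), each increases $G((b-2w)_+)$ by at most $CJR$, and $\delta(B_j)\le CJTR\exp(c2^{j-1})$. The sets $B_j$ thus contribute at most

$$\frac{CJTR}m\sum_j\exp(-c2^{j-1})\le CJ^2R$$

to the last term of (11). The final set $A$ either does not occur in that term, or contributes at most $(C/m)\cdot nC_1TR/n\le CJR$. This proves (10). □

We can now give the algorithm. It splits the sample into $J$ batches and maintains a penalty $r_e\in(0,1]$ for each element. A point $q$ is replaced by $q^r$, where

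$$q^r_e=q_e+r_e(1-q_e).$$

This makes it less attractive to depart from $M$. In each round a fresh batch selects some elements whose penalties are frozen, and the penalties not yet frozen are doubled. The last batch is used to choose the solution.

**Algorithm AS** (Algorithm for Sampled scenarios)

> $M\leftarrow\mathtt{AOpt}$(midpoint scenario);
> **if** $T<16$ **then return** $M$;
> let $\hat q_0,\dots,\hat q_{J-1}\in Q$ be the averages of $J$ disjoint batches of $m$ scenarios;
> let $\lambda_j=\min\{1,2^j/m\}$ for $j=0,\dots,J-1$;
> $A\leftarrow U$; $r\leftarrow\lambda_0\mathbf 1$;
> **for** $j=0,\dots,J-2$ **do**
> &emsp;$B_j\leftarrow\mathtt{Screen}(\hat q_j^{\,r},\,A,\,\lambda_j/2,\,600J)$;
> &emsp;$A\leftarrow A\setminus B_j$;
> &emsp;$r_e\leftarrow\lambda_{j+1}$ for all $e\in A$;
> **end for**
> **return** $\mathtt{AOpt}(\hat q_{J-1}^{\,r})$;

The next proposition shows that the penalties cost little.

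**Proposition 9.** *Let $q$ be the mean of the sampled distribution, and let $r$ be the final penalty vector of Algorithm AS. Then $\mathbb E\,G(q^r)\ge g(q)-CJ^3R$.*

**Proof.** For the initial penalties, (4) and (5) give $G(q^r)\ge g(q)-CJR$.

Consider round $j$ and condition on the earlier batches, which fixes $r$ and $A$. Put $b=q^r$ and $\hat b=\hat q_j^{\,r}$. The map $z\mapsto z^r$ is affine and sends $Q$ into $Q$. So $\hat b$ is the average of $m$ independent draws from a distribution on $Q$ with mean $b$.

Let $Y\in\Phi_0$ attain $G(b)$, and let $A'=A\setminus B_j$. Since $\hat b_e\ge\lambda_j$ on $A$, no truncation occurs in (8), and

$$v(Y,\hat b)+\frac{\lambda_j}2\,\delta(\hat Y\cap A')\le G\Bigl(\hat b-\frac{\lambda_j}2\mathbf 1_{A'}\Bigr)\le G(\hat b)+CJR .$$

The solution $Y$ does not depend on batch $j$, so $\mathbb E\,v(Y,\hat b)=G(b)$. Proposition 8 with $\alpha=1$ yields

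$$\mathbb E\bigl[\lambda_j\,\delta(\hat Y\cap A')\bigr]\le CJ^2R .$$

The round raises $b$ by at most $\lambda_j\mathbf 1_{A'}$. Evaluating $Y$ at the new point shows that $G(q^r)$ drops by at most $\lambda_j\delta(\hat Y\cap A')$. Summing over the rounds completes the proof. □

The main result follows.

**Theorem 1.** *Suppose that the classical problem is polynomially solvable for scenarios in $\Gamma$. Then Algorithm AS is deterministic and runs in time polynomial in the size of the instance and the sample. For all $\Phi$, $\Gamma$ and $T\ge1$,*

$$Z_T(\mathrm{AS})\le C\bigl(1+\ln\min\{T,\ln(3n)\}\bigr)^3\,R,$$

*where $C$ is an absolute constant.*

**Proof.** The case $T<16$ was settled above. For $T\ge16$ we have $\lambda_j/2\ge1/(2m)\ge1/T$. So every call of $\mathtt{Screen}$ made by the algorithm meets the last assumption of Proposition 7, and the running time is polynomial.

Fix a distribution with mean $q$, and condition on all batches but the last. Let $r$ be the final penalty vector, $b=q^r$ and $\hat b=\hat q_{J-1}^{\,r}$. The output $X$ is optimal at $\hat b\ge\mathbf 1/T$, so $X\in\Phi_0$. Since $q\le b$ and $v$ is affine,

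$$\begin{aligned}v(X,q)\ge v(X,b)&=2G(\hat b)-v(X,2\hat b-b)\\&\ge2G(\hat b)-G\bigl((2\hat b-b)_+\bigr)-\sum_{e\in U_0}\delta_e(b_e-2\hat b_e)_+ .\end{aligned}$$

By Jensen's inequality, $\mathbb E\,G(\hat b)\ge G(b)$. With Proposition 8 for $\alpha=2$, we get

$$\mathbb E\,v(X,q)\ge G(b)-CJ^2R-\sum_{e\in U_0}\delta_e\,\mathbb E(b_e-2\hat b_e)_+ .\tag{14}$$

An element with $r_e=1$ contributes nothing to this sum. For any other element, Chernoff's bound and $b_e\ge r_e$ give

$$\mathbb E(b_e-2\hat b_e)_+\le b_e\exp(-mb_e/8)\le\frac6m\exp(-mr_e/16).$$

On $B_j$ we have $r_e=\lambda_j$. If $\lambda_j<1$, then $m\lambda_j=2^j$, and (8) together with $T\le2Jm$ gives $\delta(B_j)\le CJTR\exp(2^j/32)$. So the sets $B_j$ contribute at most

$$\frac{CJTR}m\sum_j\exp(-2^j/32)\le CJ^2R .$$

An element of the final set $A$ has $r_e\ge\min\{1,L/m\}$. Hence either $r_e=1$ or $mr_e\ge16\ln(3n)$. These elements contribute at most $n\cdot C_1TR\cdot6/(3nm)\le CJR$.

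Taking expectations in (14) and applying Proposition 9, we obtain $g(q)-\mathbb E\,v(X,q)\le CJ^3R$. The distribution was arbitrary, so the theorem follows from the definition of $J$. □

It is natural to ask whether one well-chosen scenario would suffice, as it does in [9]. A *one-scenario rule* computes a cost vector from the intervals, the sample and random bits, and returns the optimal solution for that vector. Ties are broken in a fixed order. The rule may also use $M$, but nothing else about $\Phi$. The sample average, and any shrinkage of it toward the midpoint, are rules of this kind.

**Theorem 2.** *For every $T\ge1$ and every one-scenario rule, there is an instance with $n=2^{T+2}+1$ elements, whose feasible solutions are singletons, on which the ratio of the rule is at least $T^{1/3}/12=\Omega((\log n)^{1/3})$.*

**Proof.** Let $N=2^{T+2}$. Element $e_0$ has the fixed cost $\gamma=T^{-1/3}/4$, and $e_1,\dots,e_N$ have costs in $[0,1]$. Let $\Phi_i=\{\{e_0\},\{e_i\}\}$ for $1\le i\le N$, and let $\Phi_*$ consist of all singletons. In each case $M=\{e_0\}$, so the cost vector is computed in the same way.

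For $\Phi_*$, always choosing $e_0$ shows that $R\le\gamma$. For $\Phi_i$, compare the sample mean of the cost of $e_i$ with $\gamma$. If the true mean differs from $\gamma$ by $\Delta>0$, Chebyshev's inequality bounds the expected regret by $\min\{\Delta,(\gamma+\Delta)/(T\Delta)\}$. Thus $R\le\sqrt{\gamma/T}+1/T\le\frac32T^{-2/3}$.

Under $P_0$, let the $N$ uncertain costs be independent fair bits. Let $P_i$ be the same, except that $e_i$ always costs 0. Let $\beta$ be the average over $i$ of the probability, under $P_i$, that the computed vector ranks $e_i$ before $e_0$.

If $\beta\le1/2$, the regret on some $\Phi_i$ is at least $\gamma/2$. The ratio is then at least $T^{1/3}/12$.

Suppose that $\beta>1/2$. The uniform mixture of the sample laws for $P_1,\dots,P_N$ has a density with respect to the sample law for $P_0$. This density is $2^T/N$ times the number of elements whose observed costs are all zero. Its variance is at most $2^T/N=1/4$, so the total variation distance is at most $1/4$.

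Hence, under $P_0$, some $e_i$ is ranked before $e_0$ with probability at least $1/4$. The regret on $\Phi_*$ is then at least $\frac14(\frac12-\gamma)\ge\frac1{16}$, and the ratio is at least $T^{1/3}/4$. □

We have not optimized the constants, and we do not know whether the ratio in Theorem 1 can be made constant. The lower bounds of Section 3 use dependence between the costs within a scenario. They therefore do not cover the variant of SROB in which those costs are known to be independent.

## References

[1] J. Abernethy, A. Agarwal, P.L. Bartlett, A. Rakhlin, A stochastic view of optimal regret through minimax duality, in: Proc. COLT, 2009.

[2] I. Averbakh, V. Lebedev, Interval data minmax regret network optimization problems, Discrete Appl. Math. 138 (2004) 289–301.

[3] O. Besbes, O. Mouchtaki, How big should your data really be? Data-driven newsvendor: learning one sample at a time, arXiv:2107.02742.

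[4] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[5] P. Kouvelis, G. Yu, Robust Discrete Optimization and its Applications, Kluwer, 1997 (general background).

[6] Z. Fan, A. Maiti, K. Jamieson, L.J. Ratliff, G. Farina, On the universal near optimality of Hedge in combinatorial settings, in: Proc. NeurIPS, 2025, arXiv:2510.17099.

[7] K. Gatmiry, J. Schneider, S. Jegelka, Computing optimal regularizers for online linear optimization, arXiv:2410.17336.

[8] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

[9] A. Kasperski, P. Zieliński, An approximation algorithm for interval data minmax regret combinatorial optimization problems, Inform. Process. Lett. 97 (2006) 177–180.

[10] A.J. Kleywegt, A. Shapiro, T. Homem-de-Mello, The sample average approximation method for stochastic discrete optimization, SIAM J. Optim. 12 (2002) 479–502.

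[11] C.F. Manski, Statistical treatment rules for heterogeneous populations, Econometrica 72 (2004) 1221–1246.

[12] A. Mastin, P. Jaillet, S. Chin, Randomized minmax regret for combinatorial optimization under uncertainty, arXiv:1401.7043.

[13] D.B. Rubin, The Bayesian bootstrap, Ann. Statist. 9 (1981) 130–134.

[14] R. Salač, M. Kupper, T. Sutter, Asymptotic optimality in data-driven decision making, arXiv:2507.15215.

[15] J. Stoye, Minimax regret treatment choice with finite samples, J. Econometrics 151 (2009) 70–81.

[16] A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.

[17] Inapproximability of minmax regret optimization problems with interval costs, arXiv:2612.24935, 2026.
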